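# Condition Numbers Multiply: Dynamic Krylov Processes for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic Krylov process uses a new matrix at every step of its recurrence. Yang, Gao and Yuan introduced one to amortize the Hessian inverse vector product in bilevel optimization. We determine how much drift such a process can absorb. In two-term form, it is exactly equivalent to the conjugate gradient method on one fixed matrix, whose condition number is at most $\kappa(A_0)\prod_j\kappa(A_j^{-1}A_{j+1})$. There is no smallness assumption and no further dependence on the number of steps. The resulting rate is sharp, even for matrices arbitrarily close to the identity. Local reorthogonalization cannot stop the accumulation: at any fixed depth, arbitrarily small variations can destroy acceleration permanently. Damping at the speed of the drift does stop it, without restarts. As applications, we prove that the unrestarted Fletcher–Reeves method is accelerated in a Newton-type neighborhood of a minimizer, and we obtain a single-loop bilevel method whose complexity improves with clustering of the lower-level spectrum.

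## 1 Introduction

Hyper-parameter selection, data reweighting and meta-learning lead to the bilevel problem
$$
\min_x\ \varphi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y). \tag{1}
$$
When $g(x,\cdot)$ is $\mu$-strongly convex, the hyper-gradient is
$$
\nabla\varphi=\nabla_xf-\nabla^2_{xy}g\;v^*,\qquad v^*=[\nabla^2_{yy}g]^{-1}\nabla_yf, \tag{2}
$$
with all derivatives taken at $(x,y^*(x))$. Each outer iteration therefore brings a new linear system.

**Amortization:** LancBiO (Yang et al., 2025) spreads one Lanczos process over $m$ outer iterations. Each step uses the Hessian at the current iterate, so the recurrence never sees the same matrix twice.

**Drift:** The analysis of LancBiO treats these Hessians as perturbations of one matrix. It requires them to stay within $O(\mu/m^3)$ of one another between restarts, and takes an outer step size of order $m^{-4}$. The same difficulty arises in the nonlinear conjugate gradient (CG) method and in CG with a variable preconditioner. All three raise one question:

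*What does a short Krylov recurrence compute when its matrix moves, and when does it keep its acceleration?*

### 1.1 Contributions

Our main result is an exact equivalence (Theorem 3.1). CG run along any sequence of positive definite matrices has the same scalar history as ordinary CG on one larger matrix. The eigenvalues of that matrix are within a factor $e^{\pm V}$ of those of $A_0$, where $V$ is the length of the sequence in the Thompson metric. The preconditioner may vary as well. Since $V$ measures relative change, even the largest eigenvalues may move by constant factors, and the run may be arbitrarily long.

Second, we show that the accumulation of drift is real. The rate given by the equivalence is attained (Proposition 3.3). Moreover, keeping every $m$ consecutive residuals exactly orthogonal does not protect acceleration: arbitrarily small variations can reduce the long-run rate to $1-O(m/\kappa)$ (Theorem 3.4). A scalar damping factor preserves acceleration for all time under a drift of order $1/\sqrt\kappa$ per step (Theorem 3.5).

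Finally, we give two applications. The unrestarted Fletcher–Reeves method obeys the CG polynomial bound, on a slightly inflated spectrum, near a nondegenerate minimizer (Theorem 3.6). A two-term variant of LancBiO admits outer steps of order $1/m$ and has complexity $O(m\kappa^3/\epsilon)$, where $m=O(\sqrt\kappa)$ always suffices (Theorem 3.8).

### 1.2 Related Work

**Perturbed Krylov recurrences:** Paige (1980) analyzed the Lanczos process under rounding errors, and the analysis of LancBiO builds on his. The idea of interpreting a perturbed run as an exact run on a larger matrix is due to Greenbaum (1989). Paige (2010) gave an augmented model, and Chen (2026) constructed one close to a direct sum of copies of $A$; see also Knyazev (2026). The bounds of Paige, Greenbaum and Chen concern small errors around one matrix and deteriorate with the number of steps. Gutknecht and Strakoš (2000) showed that two-term recurrences can be more accurate than three-term ones in floating point. For Chebyshev methods with prescribed coefficients, Pasechnyuk-Vilensky and Takáč (2026) treat Hessian variation smaller than $\mu$.

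**Variable preconditioning and nonlinear CG:** Golub and Ye (1999) and Notay (2000) study perturbations of a fixed preconditioner. Knyazev and Lashuk (2007) show that large variations can reduce flexible CG to steepest descent. Crowder and Wolfe (1972) and Powell (1976) showed that unrestarted CG can converge only linearly after a nonstandard start, and Powell (1977) described the jamming of the Fletcher–Reeves method. Our examples reach such states from the standard start through arbitrarily small variations. Cohen (1972) proved fast local convergence with restarts. Classical nonlinear CG is not accelerated on general smooth strongly convex functions (Nemirovski and Yudin, 1983; see also Das Gupta et al., 2024). We know of no earlier accelerated local rate for the unrestarted Fletcher–Reeves method.

**Complexity of bilevel optimization:** The best published general upper bound is $\widetilde O(\kappa^{7/2}/\epsilon)$, obtained with inner loops; see Chen, Ji and Zhang (2026). Recent single-loop analyses include Zhou et al. (2026) and Gu et al. (2026).

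## 2 Dynamic Subspace Algorithms

Matrices named $A$, $M$ or $C$ are symmetric positive definite, and $\|w\|_A^2=w^\top Aw$. We write $\kappa(\cdot)$ for the ratio of the extreme eigenvalues. The Thompson metric is
$$
\operatorname{dist}(A,A')=\min\{t\ge0:\ e^{-t}A\preceq A'\preceq e^tA\}.
$$
If $A,A'\succeq\mu I$, then $\operatorname{dist}(A,A')\le\|A-A'\|/\mu$. The distance can be much smaller than this bound. In data hyper-cleaning, the Hessian is a regularizer plus a sum of positive semidefinite terms with weights $\operatorname{sigmoid}(x_i)$. At fixed $y$, changing $x$ to $x'$ moves it by at most $\|x-x'\|_\infty$, whatever $\mu$ is.

### 2.1 Why two terms: the dynamic CG process

The three-term recurrence of LancBiO is sensitive to tiny relative changes. Start it from $(1,1)/\sqrt2$, and use $A=\operatorname{diag}(1,\kappa)$ in the first step and $cA$ in the second. Its tridiagonal matrix is
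$$
\frac12\begin{pmatrix}\kappa+1&\kappa-1\\ \kappa-1&c(\kappa+1)\end{pmatrix},
$$
which is singular for $c=\big(\frac{\kappa-1}{\kappa+1}\big)^2\approx1-4/\kappa$.

We use coupled two-term recurrences instead. Given matrices $A_k$, preconditioners $M_k$ and $b\in\mathbb R^d$, set $r_0=b$ and $u_{-1}=v_0=0$. The *dynamic CG process* is
$$
\begin{aligned}
\rho_k&=r_k^\top M_kr_k, & u_k&=u_{k-1}+M_kr_k/\rho_k,\\
\sigma_k&=u_k^\top A_ku_k, & s_k&=u_k/\sigma_k,\\
v_{k+1}&=v_k+s_k, & r_{k+1}&=r_k-A_ks_k .
\end{aligned}\tag{3}
$$
It uses one product with $A_k$ per step. If some $r_k$ vanishes, all later residuals and steps are zero. Otherwise, induction gives
$$
u_{k-1}^\top r_k=0,\qquad u_k^\top r_k=1,\qquad
\|r_{k+1}\|^2_{A_k^{-1}}=\|r_k\|^2_{A_k^{-1}}-1/\sigma_k, \tag{4}
$$
so the process cannot break down. Except in Theorem 3.1 and its proof, we take $M_k=I$.

### 2.2 The DCGBiO framework

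We keep the epochs and residual systems of LancBiO, and use (3) to correct both $y$ and $v$.

**Algorithm 1 (DCGBiO).** The inputs are an epoch length $m$, a step length $\gamma$, a tolerance $\epsilon$, and $x_0,y_0,v_0$. For $k=0,1,\dots$:

1. Let $z_k=(x_k,y_k)$, $A_k=\nabla^2_{yy}g(z_k)$ and $h_k=\nabla_xf(z_k)-\nabla^2_{xy}g(z_k)v_k$. If $\|h_k\|\le\frac34\sqrt\epsilon$, return $x_k$.
2. If $m$ divides $k$, start two fresh copies of (3), with right-hand sides $-\nabla_yg(z_k)$ and $\nabla_yf(z_k)-A_kv_k$.
3. Advance each copy by one step using $A_k$. Call the steps $s_k^y$ and $s_k^v$.
4. Set $y_{k+1}=y_k+s^y_k$, $v_{k+1}=v_k+s^v_k$ and $x_{k+1}=x_k-\gamma h_k/\|h_k\|$.

On average, an iteration uses $2+1/m$ products with $\nabla^2_{yy}g$. There are no inner step sizes, and only a constant number of vectors is stored.

### 2.3 Relation to existing algorithms

For constant $A_k$ and $M_k$, process (3) is preconditioned CG (Hestenes and Stiefel, 1952) with search directions $\rho_ku_k$.

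The method of Fletcher and Reeves (1964), applied to a strictly convex function $F$ with exact line search, is also an instance of (3). Here
$$
r_k=-\nabla F(y_k),\qquad y_{k+1}=y_k+s_k,\qquad A_k=\int_0^1\nabla^2F(y_k+ts_k)\,dt. \tag{5}
$$
Indeed, $r_{k+1}=r_k-A_ks_k$, and the line search condition $u_k^\top r_{k+1}=0$ forces $s_k=u_k/\sigma_k$.

## 3 Theoretical Analysis

We first identify what the process computes. We then study persistent drift and derive the convergence results. Arithmetic is exact throughout, and the proofs are in the appendices. Write
$$
V_n=\sum_{j<n}\operatorname{dist}(A_j,A_{j+1}),\qquad
\Sigma_t(A)=\{\lambda e^s:\ \lambda\in\operatorname{spec}A,\ |s|\le t\},
$$
$$
\mathcal E_n(\Sigma)=\min\Big\{\max_{\lambda\in\Sigma}|p(\lambda)|:\ \deg p\le n,\ p(0)=1\Big\}.
$$

### 3.1 Properties of the dynamic process

**Theorem 3.1 (exact static model).** *Run (3) with arbitrary $A_0,\dots,A_n$ and $M_0,\dots,M_n$, and suppose $r_0,\dots,r_{n-1}\ne0$. There are positive definite matrices $\hat A,\hat M$ of order $(n+1)d$ with*
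$$
\operatorname{dist}(\hat A,I\otimes A_0)\le V_n,\qquad
\operatorname{dist}(\hat M,I\otimes M_0)\le\sum_{j<n}\operatorname{dist}(M_j,M_{j+1}),
$$
*and with the following property. Ordinary CG with matrix $\hat A$, preconditioner $\hat M$ and right-hand side $(b,0,\dots,0)$ produces the same $\rho_k,\sigma_k$ for all $k<n$. Its $n$th residual satisfies*
$$
\|\hat r_n\|_{\hat M}=\|r_n\|_{M_n},\qquad \|\hat r_n\|_{\hat A^{-1}}=\|r_n\|_{A_n^{-1}}.
$$

The classical theory of CG now transfers to the dynamic process.

**Corollary 3.2.** *Let $M_k=I$, $V=V_n$ and $\mathcal E=\mathcal E_n(\Sigma_V(A_0))$. Then:*

*(a) The residual satisfies $\|r_n\|_{A_n^{-1}}\le e^{V/2}\,\mathcal E\,\|b\|_{A_0^{-1}}$.*

*(b) The error satisfies $\|v_n-A_n^{-1}b\|_{A_n}\le e^{V/2}\big(\mathcal E+2(e^V-1)\big)\|b\|_{A_0^{-1}}$.*

*(c) The steps satisfy $\sum_{k\le n}\|s_k\|\le 2e^V\|b\|_{A_0^{-1}}/\sqrt{\lambda_{\min}(A_0)}$.*

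*(d) With $K=\kappa(A_0)\prod_{j<n}\kappa(A_j^{-1}A_{j+1})$,*
$$
\|r_n\|\le2\sqrt K\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^n\|b\|.
$$

Part (b) is the counterpart of Lemma 3.10 of Yang et al. (2025). A small constant total relative change suffices for an accelerated reduction of the error, with no power of $n$ and no factor of $\kappa$ in the drift term.

### 3.2 Persistent drift

The product in (d) depends on the length of the path, rather than its diameter. This cannot be improved.

**Proposition 3.3.** *For all $K>1$ and $\delta>0$, there is a run of (3) in $\mathbb R^2$ such that $\|A_k-I\|\le\delta$ for all $k$, $\kappa(A_0)\prod_{j\ge0}\kappa(A_j^{-1}A_{j+1})\le K$, and*
$$
A_k=I,\qquad \frac{\|r_{k+1}\|}{\|r_k\|}\ge\frac{\sqrt K-1}{\sqrt K+1}-\delta\qquad\text{for all large }k.
$$

The usual remedy for a varying matrix is to orthogonalize against several recent vectors. The next theorem shows that this remedy does not preserve acceleration.

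**Theorem 3.4 (local orthogonality is not enough).** *Let $m\ge2$, $\kappa>16m^2$ and $\delta>0$. There are a matrix $A$ with $\kappa(A)\le\kappa$ and a run of (3) with nonzero residuals such that:*

1. *$\operatorname{dist}(A_k,A)\le\delta$ for all $k$, and $A_k=A$ for all large $k$;*
2. *every $m$ consecutive residuals are mutually orthogonal;*
3. *$\|r_{k+m}\|^2=(1-16m^2/\kappa)\|r_k\|^2$ for all large $k$.*

Consider the truncated method that conjugates against the last $m-1$ stored pairs $(u_i,A_iu_i)$. Its direction is
$$
r_k-\sum_{\max(0,k-m+1)\le i<k}\big(r_k^\top(r_i-r_{i+1})\big)u_i .
$$
On the run in Theorem 3.4, this equals $\rho_ku_k$, so the truncated method produces the same iterates. The Polak–Ribière formula does too, and the orthogonality test of Powell (1977) never triggers a restart. In the long run, all these methods need $\Omega(\kappa/m)$ steps per constant reduction when $\kappa\gg m^2$, although the matrix has stopped changing. The dimension of the example, and the time at which the slow phase begins, depend on $\delta$.

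What does work is to forget the past at the speed at which the matrix moves. Given bounds $\delta_k\ge\operatorname{dist}(A_k,A_{k+1})$, replace the update of $u_k$ in (3), for $k\ge1$, by
$$
u_k=e^{-\delta_{k-1}}u_{k-1}+r_k/\rho_k. \tag{6}
$$

**Theorem 3.5 (acceleration without restarts).** *If $\mu I\preceq A_k\preceq LI$ for all $k$ and $\kappa=L/\mu$, then the damped process satisfies*
$$
\|r_n\|_{A_n^{-1}}\le2\kappa^{1/4}\exp\Big(\sum_{k<n}\delta_k-\frac{n}{6\sqrt\kappa}\Big)\|b\|_{A_0^{-1}}\qquad\text{for all }n.
$$

Thus the residual decays at an accelerated rate for all time if the average of the $\delta_k$ is at most $1/(12\sqrt\kappa)$. Given the drift bounds, the recurrence uses neither $\mu$ nor $L$.

### 3.3 Convergence Analysis

In optimization, the iterates themselves cause the drift. Corollary 3.2(c) controls this feedback.

**Theorem 3.6 (unrestarted nonlinear CG).** *Let $F\in C^2(\mathbb R^d)$ have positive definite Hessians with*
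$$
\operatorname{dist}(\nabla^2F(y),\nabla^2F(y'))\le H\|y-y'\|.
$$
*Put $A=\nabla^2F(y_0)$, and suppose*
$$
\eta:=H\,\|\nabla F(y_0)\|_{A^{-1}}\big/\sqrt{\lambda_{\min}(A)}\le1/100 .
$$
*Then the Fletcher–Reeves method with exact line search and no restarts satisfies*
$$
\|\nabla F(y_n)\|_{A^{-1}}\le2\,\mathcal E_n(\Sigma_{8\eta}(A))\,\|\nabla F(y_0)\|_{A^{-1}}\qquad\text{for all }n.
$$

In particular, the method converges at the Chebyshev rate for the condition number $e^{16\eta}\kappa(A)$, in every dimension. The Hessian condition holds for every strongly convex function with a Lipschitz Hessian. For regularized logistic regression it holds with $H$ independent of the regularization. Up to its constant, the condition on $\eta$ is the one under which Bach (2010) proves quadratic convergence of Newton's method.

We now return to (1).

**Assumption 3.7.** The gradient $\nabla f$ is $L$-Lipschitz and $\|\nabla_yf\|\le L$. The function $g$ is $C^2$, with $\mu I\preceq\nabla^2_{yy}g\preceq LI$ and $\|\nabla^2_{xy}g\|\le L$, and both of these blocks are $L$-Lipschitz. Finally, $\varphi(x_0)-\inf\varphi\le\Delta$.

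Put $\kappa=L/\mu$. Under this assumption, $y^*$ is $\kappa$-Lipschitz and $\nabla\varphi$ is $O(L\kappa^3)$-Lipschitz (Ghadimi and Wang, 2018).

**Theorem 3.8.** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 3.7 holds. Let $0<\eta\le1/100$, and choose $m$ such that*
$$
\mathcal E_m\big(\Sigma_\eta(\nabla^2_{yy}g(z))\big)\le1/4\qquad\text{for all }z .
$$
*For $0<\sqrt\epsilon\le\eta L\kappa$, put $\ell=\sqrt\epsilon/(8C_0L\kappa^3)$ and $\gamma=\ell/m$. Suppose both right-hand sides formed at $k=0$ have norm at most $L\ell$. Then Algorithm 1 returns $x$ with $\|\nabla\varphi(x)\|^2\le\epsilon$ after at most*
$$
16\,C_0\,m\,L\kappa^3\Delta/\epsilon
$$
*updates.*

The initialization requires one accurate solve for each of $y$ and $v$. The Chebyshev bound shows that $m=\lceil2\sqrt\kappa\rceil$ always qualifies, which gives $O(\kappa^{7/2}/\epsilon)$. Clustered spectra need less. If the spectra lie in $[\mu,2\mu]\cup[L/2,L]$, the polynomial $(1-\frac{2\lambda}{3\mu})^2(1-\frac{4\lambda}{3L})^j$ shows that $m=O(\log\kappa)$ suffices for large $\kappa$.

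**Remark 3.9.** The positive results concern the recurrences (3) and (6) with positive definite matrices. We do not claim them for the Polak–Ribière coefficient or for indefinite Hessians.

# Appendix

## A Proof of Theorem 3.1

### A.1 Proof sketch

The proof has three steps. Step 1 replaces any sequence of positive definite matrices by one matrix acting on vector polynomials. Step 2 shows that applying this construction to $(A_k)$ and to $(M_k)$ gives compatible vectors. Step 3 checks that these vectors form an ordinary CG run.

Let $\mathcal P_i\cong\mathbb R^{(i+1)d}$ be the space of polynomials in $\zeta$ of degree at most $i$ with coefficients in $\mathbb R^d$. Give it the Euclidean inner product of the coefficients. Vectors are identified with constant polynomials, and $\mathbf C=I\otimes C$ acts on each coefficient. For a $d\times d$ matrix $P$, write
$$
[P]=I+(\zeta-1)P .
$$
For projectors, these are the elementary Blaschke–Potapov factors. The identity in Step 2 is a refactorization of the kind used by Moser and Veselov (1991) for discrete integrable systems.

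### A.2 Step 1: freezing a sequence of matrices

**Lemma A.1.** *Let $C_0,\dots,C_n$ be positive definite and let $w_0,\dots,w_{n-1}$ be nonzero. Put*
$$
\Pi_j=\frac{w_jw_j^\top C_j}{w_j^\top C_jw_j},\qquad
Z_k=[\Pi_0]\cdots[\Pi_{k-1}],\qquad Z'_k=[\Pi_0^\top]\cdots[\Pi_{k-1}^\top].
$$
*Then*
$$
\langle Z_kw,Z_k'w'\rangle=w^\top w'\qquad(w,w'\in\mathbb R^d,\ k\le n). \tag{7}
$$
*Moreover, there is a positive definite $\hat C$ on $\mathcal P_n$ with $\operatorname{dist}(\hat C,\mathbf C_0)\le\sum_{j<n}\operatorname{dist}(C_j,C_{j+1})$ and*
$$
\hat CZ_kw_k=Z_k'C_kw_k\quad(k<n),\qquad \hat CZ_nw=Z_n'C_nw\quad(w\in\mathbb R^d). \tag{8}
$$

*Proof.* Let $T_j,T_j':\mathcal P_{n-j-1}\to\mathcal P_{n-j}$ be multiplication by $[\Pi_j]$ and by $[\Pi_j^\top]$. Put $D_j=(T_j')^\top$. In coefficients, with missing coefficients equal to zero,
$$
(T_jx)_i=(I-\Pi_j)x_i+\Pi_jx_{i-1},\qquad (D_jx)_i=(I-\Pi_j)x_i+\Pi_jx_{i+1}.
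$$
Since $\Pi_j$ is the $C_j$-orthogonal projector onto $w_j$,
$$
D_jT_j=I,\qquad D_jw_j=0,\qquad \mathbf C_jT_j=T_j'\mathbf C_j,\qquad D_j^\top\mathbf C_jD_j\preceq\mathbf C_j. \tag{9}
$$
The last relation follows by summing $\|(D_jx)_i\|_{C_j}^2=\|(I-\Pi_j)x_i\|_{C_j}^2+\|\Pi_jx_{i+1}\|_{C_j}^2$. The first relation gives (7).

Define $\hat C_j$ on $\mathcal P_{n-j}$ by the backward recursion
$$
\hat C_n=C_n,\qquad \hat C_j=\mathbf C_j+D_j^\top(\hat C_{j+1}-\mathbf C_j)D_j .
$$
By (9), $\hat C_jT_j=T_j'\hat C_{j+1}$ and $\hat C_jw_j=C_jw_j$. Hence $\hat C:=\hat C_0$ satisfies (8).

It remains to bound the distance. If $t=\operatorname{dist}(\hat C_{j+1},\mathbf C_j)$, then
$$
(e^{-t}-1)\mathbf C_j\preceq\hat C_{j+1}-\mathbf C_j\preceq(e^t-1)\mathbf C_j .
$$
Because $e^{-t}-1\le0\le e^t-1$, the last relation in (9) gives the same two bounds for $\hat C_j-\mathbf C_j$. Thus $\hat C_j$ is positive definite and
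$$
\operatorname{dist}(\hat C_j,\mathbf C_j)\le t\le\operatorname{dist}(\hat C_{j+1},\mathbf C_{j+1})+\operatorname{dist}(C_j,C_{j+1}).
$$
Summing over $j$ completes the proof. ∎

### A.3 Step 2: a refactorization identity

Apply Lemma A.1 twice, with the following notation.

| $(C_j,w_j)$ | projector | products | fixed matrix |
|---|---|---|---|
| $(A_j,u_j)$ | $P_j=u_j(r_j-r_{j+1})^\top$ | $X_k,\ X_k'$ | $\hat A$ |
| $(M_j,r_j)$ | $Q_j=r_j(u_j-u_{j-1})^\top$ | $Y_k,\ Y_k'$ | $\hat M$ |

The formulas for the projectors follow from (3). Since $u_{k-1}^\top r_k=u_k^\top r_{k+1}=0$, the terms in $(\zeta-1)^2$ vanish on both sides of
$$
[r_ku_{k-1}^\top]\,[Q_k]=[r_ku_k^\top]=[P_k^\top]\,[r_{k+1}u_k^\top].
$$
Starting from $u_{-1}=0$, induction gives
$$
Y_k=X_k'\,[r_ku_{k-1}^\top]. \tag{10}
$$
The map $G(\zeta)\mapsto G(1/\zeta)^{-\top}$ preserves products and their order. It sends $[P]$ to $[P^\top]$ when $P$ is a projector. Applying it to (10), and using $(r_ku_{k-1}^\top)^2=0$, gives
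$$
Y_k'=X_k\big(I+(1-\zeta^{-1})u_{k-1}r_k^\top\big). \tag{11}
$$

### A.4 Step 3: the static run

Define $\hat r_k=X_k'r_k$ for $k\le n$, $\hat u_k=X_ku_k$ for $0\le k<n$, and $\hat u_{-1}=0$. Then $\hat r_0=(b,0,\dots,0)$, and (10) gives $\hat r_k=Y_kr_k$.

Since $P_{k-1}u_{k-1}=u_{k-1}$, we have $X_ku_{k-1}=\zeta\hat u_{k-1}$. By (11) and (4),
$$
Y_k'(u_k-u_{k-1})=X_k(u_k-\zeta^{-1}u_{k-1})=\hat u_k-\hat u_{k-1}.
$$
Also $P_k^\top r_{k+1}=0$, so $X_k'r_{k+1}=\hat r_{k+1}$. For $k<n$, (8) now yields
$$
\hat M\hat r_k=Y_k'M_kr_k=\rho_k(\hat u_k-\hat u_{k-1}),\qquad
\hat A\hat u_k=X_k'A_ku_k=\sigma_k(\hat r_k-\hat r_{k+1}).
$$
By (7), $\langle\hat r_k,\hat M\hat r_k\rangle=\rho_k$ and $\langle\hat u_k,\hat A\hat u_k\rangle=\sigma_k$. These are exactly the relations (3) for the fixed pair $(\hat A,\hat M)$.

Finally, the second part of (8) gives $\hat M\hat r_n=Y_n'M_nr_n$ and $\hat A^{-1}\hat r_n=X_nA_n^{-1}r_n$. Pairing with $\hat r_n=Y_nr_n=X_n'r_n$ and using (7) proves both norm identities. ∎

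## B Proof of Corollary 3.2

Here $\hat M=I$. By the Courant–Fischer theorem, $\operatorname{spec}\hat A\subseteq\Sigma_V(A_0)$. If the process stops early, (a) and (d) are trivial, and for (c) we use the model up to the stopping time.

**(a)** Ordinary CG minimizes the $\hat A^{-1}$-norm over residual polynomials. Hence
$$
\|r_n\|_{A_n^{-1}}=\|\hat r_n\|_{\hat A^{-1}}\le\mathcal E\|\hat r_0\|_{\hat A^{-1}}\le e^{V/2}\mathcal E\|b\|_{A_0^{-1}}.
$$

**(b)** Normalize $\|b\|_{A_0^{-1}}=1$. Let $\delta_k=\operatorname{dist}(A_k,A_{k+1})$ and $w_k=b-A_kv_k-r_k$. Then $w_0=0$ and
$$
w_{k+1}=w_k-(A_{k+1}-A_k)v_{k+1},\qquad A_kv_{k+1}=b-r_{k+1}-w_k .
$$
By (4), the $A_k^{-1}$-norms of $b$ and $r_{k+1}$ are at most $e^{V_k/2}$. Therefore $t_k=e^{-V_k/2}\|w_k\|_{A_k^{-1}}$ satisfies
$$
t_{k+1}\le t_k+(e^{\delta_k}-1)(2+t_k).
$$
It follows that $t_n\le2(e^V-1)$. Now use $b-A_nv_n=r_n+w_n$ and (a).

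**(c)** Use the model with horizon $n+1$ and $A_{n+1}:=A_n$, which adds no length. In both processes, (4) gives
$$
\|u_k\|^2=\|\hat u_k\|^2=S_k:=\sum_{i\le k}1/\rho_i .
$$
Put $E_k=\|\hat r_k\|^2_{\hat A^{-1}}$ and $\hat\mu=\lambda_{\min}(\hat A)$, so that $1/\sigma_k=E_k-E_{k+1}$.

In ordinary CG, $\hat r_k$ is orthogonal to all earlier steps. Hence $\langle\hat r_i,\hat A^{-1}\hat r_k\rangle=E_k$ for $i\le k$, and
$$
S_kE_k=\langle\hat u_k,\hat A^{-1}\hat r_k\rangle\le\sqrt{S_kE_k/\hat\mu}.
$$
Thus $S_kE_k\le1/\hat\mu$, and
$$
\sum_{k\le n}\|s_k\|=\sum_{k\le n}\frac{\sqrt{S_k}}{\sigma_k}
\le\sum_{k\le n}\frac{E_k-E_{k+1}}{\sqrt{\hat\mu E_k}}\le2\sqrt{E_0/\hat\mu}.
$$
Finally, $E_0\le e^V\|b\|^2_{A_0^{-1}}$ and $\hat\mu\ge e^{-V}\lambda_{\min}(A_0)$.

**(d)** Multiplying any $A_j$ by a positive scalar leaves all residuals unchanged. Rescale successively so that $\operatorname{dist}(A_j,A_{j+1})=\frac12\log\kappa(A_j^{-1}A_{j+1})$. Then $\kappa(\hat A)\le K$. The Chebyshev bound gives the factor $2\big(\frac{\sqrt K-1}{\sqrt K+1}\big)^n$ in the $\hat A^{-1}$-norm. Passing to Euclidean norms costs $\sqrt K$, and $\|\hat r_n\|=\|r_n\|$. ∎

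## C Proofs for Persistent Drift

### C.1 Proof of Proposition 3.3

Fix $t>0$ and $\tau=t/N$ with $N$ large. Let $a_k=u_k/\|u_k\|$, and let $a_k^\perp$ be its rotation by $\pi/2$. Choose
$$
A_k=I-\tau\big(a_k(a_k^\perp)^\top+a_k^\perp a_k^\top\big)\quad(k<N),\qquad A_k=I\quad(k\ge N).
$$
With $t_k=\min(k\tau,t)$, induction in (3) gives
$$
r_k=\frac{a_k+t_ka_k^\perp}{\|u_k\|},\qquad
r_{k+1}=\frac{t_{k+1}a_k^\perp}{\|u_k\|},\qquad
u_{k+1}=\|u_k\|\Big(a_k+\frac{a_k^\perp}{t_{k+1}}\Big).
$$
So $a_k$ is obtained from $a_{k-1}$ by a rotation whose sine is $(1+t_k^2)^{-1/2}$. Hence, for $0<k<N$,
$$
\|A_k-A_{k-1}\|=\frac{2\tau}{\sqrt{1+t_k^2}},\qquad
\log\kappa(A_{k-1}^{-1}A_k)\le\frac{4\tau}{(1-\tau)\sqrt{1+t_k^2}} .
$$
The two end factors both equal $(1+\tau)/(1-\tau)$. The logarithm of the whole product is therefore at most $4\operatorname{arsinh}t+o(1)$ as $N\to\infty$.

For $k\ge N$, the residual ratio is $t/\sqrt{1+t^2}=\tanh(\operatorname{arsinh}t)$. Since $\frac{\sqrt K-1}{\sqrt K+1}=\tanh(\frac14\log K)$, it suffices to take $\operatorname{arsinh}t$ slightly below $\frac14\log K$ and $N$ large. ∎

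### C.2 Proof of Theorem 3.4

We construct the residuals first and then the matrices that produce them. Identify $\mathbb C^N$ with $\mathbb R^{2N}$. Inner products and transposes are real, so the transpose of a complex matrix means its adjoint. Define $\phi\in(0,\pi/2)$ by $\sin^2\phi=16m^2/\kappa$. For $t\in[\phi,\pi/2]$, put
$$
\omega(t)=e^{-\mathrm it}\cos t .
$$
This function is 1-Lipschitz, and $|1-\omega(t)|=\sin t$.

**Step 1: the fixed matrix.** Choose nodes $\pi/2=t_1>\dots>t_N=\phi$ with spacing at most $\xi$, and let $\Omega=\operatorname{diag}(\omega(t_j))$. For a real-linear map $\Theta$ on $\mathbb C^N$, define on $(\mathbb C^N)^m$
$$
B(\Theta)x=(x_0-x_1,\ \dots,\ x_{m-2}-x_{m-1},\ x_{m-1}-\Theta x_0).
$$
Put $B=B(\Omega)$ and $A=B^\top B$. Clearly $\|B\|\le2$. The blocks of $Bx$ sum to $(I-\Omega)x_0$, so $\|x_0\|\le\sqrt m\,\|Bx\|/\sin\phi$. Also $\|x_i-x_0\|\le\sqrt m\,\|Bx\|$. Consequently
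$$
\|x\|\le\frac{2m}{\sin\phi}\|Bx\|, \tag{12}
$$
and $\kappa(A)\le\kappa$.

**Step 2: a slowly changing spiral.** Choose a continuous path $q(t)$ of real unit vectors such that $q(t_j)$ is the $j$th coordinate vector. Between adjacent nodes, let it lie in the span of the two corresponding coordinate vectors. Then
$$
\|(\Omega-\omega(t))q(t)\|=\|(\Omega^\top-\overline{\omega(t)})q(t)\|\le\xi .
$$
For small $\tau>0$ and $l\ge0$, put
$$
\phi_l=\max(\phi,\pi/2-l\tau),\qquad \omega_l=\omega(\phi_l),\qquad a_l=e^{\mathrm i(\phi_1+\dots+\phi_l)}q(\phi_l).
$$
For $l\ge1$, the number $c_l=\langle a_{l-1},a_l\rangle=\cos\phi_l\,\langle q(\phi_{l-1}),q(\phi_l)\rangle$ lies in $(0,1)$. Define
$$
U_{-1}=0,\qquad U_l=\frac{a_l}{c_1\cdots c_l},\qquad R_l=\frac{U_l-U_{l-1}}{\|U_l-U_{l-1}\|^2}.
$$
The choice of $c_l$ gives $R_l\perp U_{l-1}$.

As $\tau\to0$, uniform continuity and $|1-\omega_l|\ge\sin\phi$ give, uniformly in $l\ge0$,
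$$
\frac{U_{l-1}}{\|U_l\|}=\omega_la_l+o(1),\qquad
\|U_l\|R_l=\frac{a_l}{1-\bar\omega_l}+o(1),\qquad
\|U_l\|R_{l+1}=\frac{\bar\omega_la_l}{1-\bar\omega_l}+o(1).
$$
Hence, for small $\tau$, the defects $p_l=U_{l-1}-\Omega U_l$ and $p'_l=R_{l+1}-\Omega^\top R_l$ satisfy
$$
\|p_l\|\le2\xi\|U_l\|,\qquad \|p_l'\|\le2\xi\|R_l\|.
$$
Both vanish once $\phi_{l-1}=\phi$. Moreover, $R_l^\top p_l=-R_l^\top\Omega U_l=U_l^\top p'_l$. Therefore
$$
\Theta_l=\Omega+\frac{p_lU_l^\top}{\|U_l\|^2}+\frac{R_l(p_l')^\top}{\|R_l\|^2}-\frac{(R_l^\top p_l)\,R_lU_l^\top}{\|R_l\|^2\|U_l\|^2}
$$
satisfies
$$
\Theta_lU_l=U_{l-1},\qquad\Theta_l^\top R_l=R_{l+1},\qquad\|\Theta_l-\Omega\|\le6\xi, \tag{13}
$$
and $\Theta_l=\Omega$ for large $l$.

**Step 3: the run.** Write $k=lm+i$ with $0\le i<m$, and put $A_k=B(\Theta_l)^\top B(\Theta_l)$. The bound (12) does not depend on $\xi$. So for small $\xi$, (13) shows that $A_k$ is positive definite and that property 1 holds.

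Let $r_k$ have $R_l$ in block $i$ and zeros elsewhere. Any $m$ consecutive residuals occupy different blocks, which gives property 2.

The vector $u_k=\sum_{j\le k}r_j/\|r_j\|^2$ has $U_l$ in blocks $0,\dots,i$ and $U_{l-1}$ in the others. By (13),
$$
B(\Theta_l)u_k=r_k/\|r_k\|^2,\qquad B(\Theta_l)^\top r_k=r_k-r_{k+1}.
$$
Hence $A_ku_k/(u_k^\top A_ku_k)=r_k-r_{k+1}$, so this is the run of (3) with $b=r_0$. For large $l$, we have $R_{l+1}=\overline{\omega(\phi)}R_l$. Since $|\omega(\phi)|^2=1-16m^2/\kappa$, property 3 follows. ∎

### C.3 Proof of Theorem 3.5

We may assume $n\ge1$ and $r_0,\dots,r_n\ne0$. Relations (4) remain valid under (6). Put $\bar u_0=0$, $\bar u_k=e^{-\delta_{k-1}}u_{k-1}$ and
$$
G_k=I+2\bar u_kr_k^\top,\qquad\text{so that}\qquad G_k^{-1}=I-2\bar u_kr_k^\top .
$$

**Step 1: two uniform bounds.** We claim that
$$
\|A_k^{1/2}G_k\|\le2\sqrt L,\qquad\|G_k^{-1}A_k^{-1/2}\|\le2/\sqrt\mu. \tag{14}
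$$
This holds for $G_0=I$. Let $P=u_k(r_k-r_{k+1})^\top$, $Q=r_kr_k^\top/\rho_k$ and $G=I+2u_kr_{k+1}^\top$. Direct multiplication gives
$$
G_k(I-2Q)=I-2u_kr_k^\top=(I-2P)G .
$$
The reflection $I-2Q$ is orthogonal, and $I-2P$ is $A_k$-orthogonal. So replacing $G_k$ by $G$ changes neither norm in (14). Replacing $A_k$ by $A_{k+1}$ then multiplies each norm by at most $e^{\delta_k/2}$. Finally,
$$
G_{k+1}^{\pm1}=e^{-\delta_k}G^{\pm1}+(1-e^{-\delta_k})I .
$$
Since $2e^{-\delta/2}+1-e^{-\delta}\le2$, the claim follows by induction.

**Step 2: a decreasing potential.** Let $E_k=\|r_k\|^2_{A_k^{-1}}$ and $S_k=\|u_k\|^2=\|\bar u_k\|^2+1/\rho_k$. We have $\rho_ku_k=\frac12(I+G_k)r_k$ and $\bar u_kr_k^\top=\frac12(I-G_k^{-1})$. Thus (14) gives
$$
\rho_k\sigma_k\le\frac{9L}4,\qquad\|\bar u_k\|^2E_k\le\frac9{4\mu},\qquad S_kE_k\le\frac{13}{4\mu}.
$$
The numbers $\alpha_k=1/(\sigma_kE_k)$ and $\beta_k=1/(\rho_kS_k)$ lie in $(0,1]$, and $\alpha_k\beta_k\ge1/(8\kappa)$. Hence $\alpha_k+\beta_k\ge1/\sqrt{2\kappa}$.

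For $k\ge1$, put $\Psi_k=E_k/\|\bar u_k\|^2$. By (4) and the definitions,
$$
E_{k+1}\le e^{\delta_k}(1-\alpha_k)E_k,\qquad\|\bar u_k\|^2=(1-\beta_k)S_k,\qquad\|\bar u_{k+1}\|^2=e^{-2\delta_k}S_k .
$$
It follows that $\Psi_{k+1}\le\exp(3\delta_k-1/\sqrt{2\kappa})\,\Psi_k$ and $\Psi_1\le e^{3\delta_0}LE_0^2$. Therefore
$$
E_n^2\le\frac9{4\mu}\Psi_n\le\frac{9\kappa}4\exp\Big(3\sum_{k<n}\delta_k-\frac{n-1}{\sqrt{2\kappa}}\Big)E_0^2 .
$$
Taking fourth roots proves the theorem. ∎

## D Proofs of the Convergence Theorems

### D.1 Proof of Theorem 3.6

Let $\mu=\lambda_{\min}(A)$ and $R=\|\nabla F(y_0)\|_{A^{-1}}/\sqrt\mu$, so that $\eta=HR$. We may assume $R>0$.

**Step 1: localization.** If $\|h\|=3R$, then $\|h\|_A\ge3R\sqrt\mu$, and
$$
F(y_0+h)-F(y_0)\ge-R\sqrt\mu\,\|h\|_A+\tfrac12e^{-3\eta}\|h\|_A^2>0 .
$$
By convexity,
$$
\{y:\ F(y)\le F(y_0)\}\subseteq\{y:\ \|y-y_0\|\le3R\}. \tag{15}
$$
All iterates, and the segments joining them, lie in this ball. The matrices (5) therefore satisfy
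$$
\operatorname{dist}(A_k,A)\le3\eta,\qquad
\operatorname{dist}(A_k,A_{k+1})\le\min\big\{6\eta,\ H(\|s_k\|+\|s_{k+1}\|)\big\}.
$$

**Step 2: the total drift is bounded.** Suppose $V_n\le12\eta$, as is true for $n=0$. Corollary 3.2(c) gives $\sum_{k\le n}\|s_k\|\le2e^{15\eta}R$. Hence
$$
V_n\le2H\sum_{k\le n}\|s_k\|\le4e^{15\eta}\eta\le5\eta,
$$
and so $V_{n+1}\le11\eta$. By induction, $V_n\le5\eta$ for every $n$.

**Step 3: conclusion.** We have $\Sigma_{5\eta}(A_0)\subseteq\Sigma_{8\eta}(A)$. Apply Corollary 3.2(a) and convert both norms to the $A^{-1}$-norm. The resulting prefactor is at most $e^{5\eta/2+3\eta}\le2$. ∎

### D.2 Proof of Theorem 3.8

Take $C_0\ge2$, so that $10\kappa^2\ell\le\eta$. Index the iterates of one epoch by $0,\dots,m$. Put $|w|_k=\|w\|_{A_k^{-1}}/\sqrt\mu$, and note that
$$
\|A_k^{-1}w\|\le|w|_k\le\|w\|/\mu .
$$
We show that at the start of every epoch,
$$
a:=|\nabla_yg(z_0)|_0\le4\kappa\ell,\qquad c:=|\nabla_yf(z_0)-A_0v_0|_0\le60\kappa^3\ell. \tag{16}
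$$
The initialization gives (16) for the first epoch.

**Step 1: drift within an epoch.** Suppose $V_k\le\eta$ for some $k<m$. By Corollary 3.2(c),
$$
\sum_{j\le k}\|s_j^y\|\le2e^\eta a\le9\kappa\ell .
$$
The path $z_0,\dots,z_{k+1}$ thus has length at most $10\kappa\ell$. Since $\operatorname{dist}(A_j,A_{j+1})\le\kappa\|z_{j+1}-z_j\|$, we get $V_{k+1}\le10\kappa^2\ell\le\eta$. By induction, these bounds hold throughout the epoch.

Corollary 3.2(a) now gives $|r^y_m|_m\le a/2$ and $|r^v_m|_m\le c/2$ for the residuals of the two copies. Part (c), applied to the second copy, gives
$$
\|v_k-A_0^{-1}\nabla_yf(z_0)\|\le4c\le\kappa. \tag{17}
$$
In particular, $\|v_k\|\le2\kappa$.

**Step 2: the next epoch.** The vector $\nabla_yg(z_k)+r_k^y$ starts at zero. In step $k$ it changes by at most $L\gamma+\frac L2\|s_k^y\|^2$. The next value of $a$ is therefore at most
$$
a/2+\kappa\ell+\tfrac\kappa2(9\kappa\ell)^2\le4\kappa\ell .
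$$
The vector $\nabla_yf(z_k)-A_kv_k-r_k^v$ also starts at zero. Its increment is
$$
\nabla_yf(z_{k+1})-\nabla_yf(z_k)-(A_{k+1}-A_k)v_{k+1},
$$
which has norm at most $3L\kappa\|z_{k+1}-z_k\|$. The next value of $c$ is at most $c/2+30\kappa^3\ell\le60\kappa^3\ell$. This proves (16) for all epochs.

**Step 3: the hyper-gradient error.** Apply (15) to $g(x_0,\cdot)$ with $H=\kappa$. This is allowed because $\kappa a\le\eta$, and it gives $\|y_0-y^*(x_0)\|\le3a$. Hence both $z_0$ and $z_k$ are within $24\kappa\ell$ of $(x_k,y^*(x_k))$.

The map $z\mapsto[\nabla^2_{yy}g(z)]^{-1}\nabla_yf(z)$ is $2\kappa^2$-Lipschitz. Together with (16) and (17), this gives $\|v_k-v^*(x_k)\|=O(\kappa^3\ell)$. By (2), for a large enough absolute constant $C_0$,
$$
\|h_k-\nabla\varphi(x_k)\|\le C_0L\kappa^3\ell=\sqrt\epsilon/8 .
$$
We choose $C_0$ so that $\nabla\varphi$ is also $C_0L\kappa^3$-Lipschitz.

**Step 4: descent.** If the algorithm stops, then $\|\nabla\varphi(x_k)\|\le\frac78\sqrt\epsilon$. Otherwise, using $\gamma\le\ell$,
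$$
\varphi(x_k)-\varphi(x_{k+1})\ge\gamma\Big(\|h_k\|-\frac{\sqrt\epsilon}8\Big)-\frac{C_0L\kappa^3\gamma^2}2\ge\frac{\gamma\sqrt\epsilon}2 .
$$
The number of updates is therefore at most $2\Delta/(\gamma\sqrt\epsilon)=16C_0mL\kappa^3\Delta/\epsilon$. ∎
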